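# DIANA with Modular Aggregation for Distributed Variational Inequalities: Removing the Local Lipschitz Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for compressed methods on distributed variational inequalities grow linearly with the Lipschitz constants of the local operators, although the problem is determined by their average alone. We show that this dependence can be removed. If the average operator has condition number $\kappa$, a DIANA-type method whose messages are reduced modulo a lattice converges linearly for **arbitrary** local operators. With $M$ devices and an $\alpha$-contractive compressor, it takes $O(\alpha^{-1}\kappa\ln(2M)\ln(1/\varepsilon))$ rounds and never uploads a full vector. We then determine what local Lipschitz continuity is worth. Let $L$ be the global constant and $\hat L$ the quadratic mean of the local ones. In large dimension $d$, when devices evaluate their operators at points chosen by the server, the optimal number of bits per device is

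$$\Theta\left(d\ln\frac M\varepsilon+d\kappa\ln\left(1+\min\left\{\frac{\hat L}{L\sqrt M},\sqrt M\right\}\right)\ln\frac1\varepsilon\right).$$

The lower bound allows arbitrary encodings, interaction and randomness. The upper bounds improve both convergence theorems for Extragradient DIANA, as well as those for MASHA.

## 1 Introduction

Variational inequalities (VIs) give a common description of equilibria in optimization, games and adversarial learning. We study the unconstrained problem

$$\text{find } z^*\in\mathbb R^d\text{ such that }\langle F(z^*),z-z^*\rangle\ge0\text{ for all }z\in\mathbb R^d,\tag{1}$$

which is equivalent to $F(z^*)=0$.

**Example 1.1.** Minimizing a smooth convex function $f$ corresponds to $F=\nabla f$. A convex-concave problem $\min_x\max_yf(x,y)$ corresponds to $F=(\nabla_xf,-\nabla_yf)$.

In distributed learning the operator is split among $M$ devices:

$$F(z)=\frac1M\sum_{i=1}^MF_i(z).\tag{2}$$

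The summands can be much less regular than their average.

**Example 1.2.** Suppose device $i$ is a player controlling one block of coordinates, with coordinate projector $P_i$. Then $F_i=MP_iF$, whose Lipschitz constant can be $M$ times that of $F$. More generally, any local terms that cancel in (2), even discontinuous ones, leave problem (1) unchanged.

To save communication, devices compress what they upload to a server. Two classes of compressors are standard.

**Definition 1.3 (Unbiased compressor).** A random map $Q$ is unbiased with parameter $\omega\ge1$ if $\mathbb EQ(x)=x$ and $\mathbb E\|Q(x)\|^2\le\omega\|x\|^2$ for all $x$.

**Definition 1.4 (Contractive compressor).** A possibly random map $C$ is contractive with parameter $\alpha\in(0,1]$ if $\mathbb E\|C(x)-x\|^2\le(1-\alpha)\|x\|^2$ for all $x$.

**Example 1.5.** Rand$n$ has $\omega=d/n$, and Top$n$ has $\alpha=n/d$. If $Q$ is unbiased, expanding the square shows that $Q/\omega$ is contractive with $\alpha=1/\omega$.

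We ask how the amount of uploaded information must depend on the local operators.

### 1.1 Brief literature review

The basic methods for (1) are Extragradient (Korpelevich, 1976) and its single-call variant (Popov, 1980). The MASHA methods (Beznosikov et al., 2022) add compression, using the negative momentum of Alacaoglu & Malitsky (2022) and occasional uncompressed uploads. Later versions gain from an additional similarity assumption (Beznosikov & Gasnikov, 2022; Beznosikov et al., 2023), which we do not make.

Our starting point is Extragradient DIANA (Anonymous, n.d., Theorems 2.5 and 2.8). It avoids uncompressed uploads by using the shifts of DIANA (Mishchenko et al., 2024), but has worse rates than MASHA. Parfenov et al. (2026) use a related scheme for agnostic federated learning, and their bound also contains a factor $\omega^{3/2}$. All these guarantees are linear in local Lipschitz or similarity constants.

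**Table 1.** Expected number of compressed messages per device, up to constants, the factor $\ln(1/\varepsilon)$ and initialization. The notation is defined in Section 2.

| Compressor | Method | Messages | No full vectors? | Arbitrary $F_i$? |
|---|---|---|---|---|
| Unbiased | MASHA1 | $\omega+\big(\sqrt\omega+\frac\omega{\sqrt M}\big)\frac{\hat L}\mu$ | ✗ | ✗ |
| Unbiased | EG DIANA | $\omega+\omega\kappa+\frac{\omega^{3/2}\hat L}{\mu\sqrt M}$ | ✓ | ✗ |
| Unbiased | **Theorem 2.10** | $\omega+\kappa+\omega\kappa\ln\big(1+\min\{\frac{\hat L}{L\sqrt M},\sqrt M\}\big)$ | ✓ | ✓ |
| Contractive | MASHA2 | $\frac{\hat L}{\mu\alpha^{3/2}}$ | ✗ | ✗ |
| Contractive | EG DIANA EF | $\frac{\hat L}{\mu\alpha^2}$ | ✓ | ✗ |
| Contractive | **Corollary 2.8** | $\frac\kappa\alpha\ln\big(1+\min\{\frac{\hat L}L,M\}\big)$ | ✓ | ✓ |

The idea of decoding a sum without decoding its terms is due to Körner & Marton (1979). Krithivasan & Pradhan (2009) developed a lattice version, and Bonawitz et al. (2019) used modular wrapping in secure aggregation. We borrow this mechanism and show how to set its scale so that decoding never fails. We also use repeated compression of residuals (Huang et al., 2022; He et al., 2023a) and debiasing by random rotation (Vargaftik et al., 2021).

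For minimization, Korhonen & Alistarh (2021) prove bit lower bounds that do not grow with $\kappa$. He et al. (2023b) prove round lower bounds for independent unbiased compressors. For a single sum, Wagner (2011) gives a Gaussian converse with two encoders, and Viola (2015) proves $\Omega(M\log M)$ bounds for testing modular sums. We need a many-device bound for approximating a Gaussian sum. Our proof of it is inspired by the Fisher information argument of Stam (1959). We combine it with the conditioning argument for random matrices used by Simchowitz et al. (2018).

### 1.2 Our contributions

- **No local assumptions.** We obtain linear convergence under assumptions on $F$ alone. The error bound holds almost surely, for any contractive compressor.
- **Faster rates.** When the $F_i$ are Lipschitz, our bound is linear in $\hat L$ only up to $\hat L=L\sqrt M$. It is logarithmic from there to $\hat L=LM$, and constant afterwards.
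- **Optimality.** We prove a matching lower bound in all three regimes. In particular, the factor $\ln M$ paid for arbitrary local operators is necessary.

The work is theoretical, and we report no experiments.

## 2 Algorithms and analysis

We use the same three assumptions as Anonymous (n.d.), but the first is optional.

**Assumption 2.1.** Every $F_i$ is $L_i$-Lipschitz, and $\frac1M\sum_iL_i^2\le\hat L^2$.

**Assumption 2.2.** The operator $F$ is $L$-Lipschitz.

**Assumption 2.3.** For some $\mu>0$ and all $x,y$, we have $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$.

Assumption 2.1 makes $F$ $\hat L$-Lipschitz, so we take $L\le\hat L$. When that assumption is absent, we write $\hat L=\infty$.

We are given a point $z^0$, a positive bound $R\ge\|z^0-z^*\|$ and an accuracy $\varepsilon\in(0,1/2]$. An *$\varepsilon$-solution* is a point $\hat z$ with $\mathbb E\|\hat z-z^*\|^2\le\varepsilon R^2$. Put

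$$\kappa=\frac L\mu,\qquad s=\frac{\hat L}{L\sqrt M},\qquad\Phi=\ln\big(1+\min\{s,\sqrt M\}\big),\qquad\Psi=\ln\frac M\varepsilon+\kappa\Phi\ln\frac1\varepsilon.$$

In one *round*, each device uploads at most one compressed vector. Every call to a compressor uses randomness independent of earlier rounds. As in Anonymous (n.d.), broadcasts from the server are free.

### 2.1 Anchored Extragradient DIANA for unbiased compressors

A DIANA shift $h_i^k$ lags about $\omega$ iterations behind the current point. We control this lag by coupling $z^k$ to a slowly moving anchor $w^k$. This is a deterministic form of negative momentum, and the operators are never evaluated at the anchor.

> **Algorithm 1: Anchored Extragradient DIANA**
>
> **Input:** $w^0=z^0$, shifts $h_i^0$ with mean $h^0$, stepsize $\gamma$, and $p=1/(2\omega)$.
>
> For $k=0,\dots,K-1$:
> 1. The server broadcasts $u^k=(1-p)z^k+pw^k$.
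> 2. Device $i$ uploads $q_i^k=Q(F_i(u^k)-h_i^k)$.
> 3. The server sets $g^k=h^k+\frac1M\sum_iq_i^k$ and broadcasts $y^k=u^k-\gamma g^k$.
> 4. Device $i$ uploads $\tilde q_i^k=Q(F_i(y^k)-h_i^k)$.
> 5. The server sets $\tilde g^k=h^k+\frac1M\sum_i\tilde q_i^k$, $z^{k+1}=u^k-\gamma\tilde g^k$ and $w^{k+1}=pz^k+(1-p)w^k$.
> 6. The shifts become $h_i^{k+1}=h_i^k+q_i^k/\omega$ and $h^{k+1}=h^k+\frac1{\omega M}\sum_iq_i^k$.
>
> **Output:** $z^K$.

**Theorem 2.4.** *Let Assumptions 2.1–2.3 hold, and let the devices use independent unbiased compressors. If*

$$\gamma\le\min\left\{\frac1{2\omega\mu},\frac1{4L},\frac{\sqrt M}{17\sqrt{\omega(\omega-1)}\,\hat L}\right\},$$

*then Algorithm 1 satisfies $\mathbb EV^K\le(1-\gamma\mu/4)^KV^0$, where*

$$V^k=\|z^k-z^*\|^2+\|w^k-z^*\|^2+\frac{28\gamma^2\omega(\omega-1)}{M^2}\sum_{i=1}^M\|F_i(w^k)-h_i^k\|^2.$$

**Remark 2.5.** With the largest stepsize, halving this bound takes $O\big(\omega+\kappa+\omega\hat L/(\mu\sqrt M)\big)$ rounds, and $R$ need not be known. Compared with Theorem 2.5 of Anonymous (n.d.), the second term is smaller by a factor $\omega$ and the third by $\sqrt\omega$.

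### 2.2 Modular Extragradient DIANA for contractive compressors

The server needs only the mean of the local differences, and this mean is controlled by $L$. The devices can therefore discard large lattice multiples before compressing.

Fix a lattice $\Lambda\subset\mathbb R^d$ whose nonzero vectors have length at least $1$ and whose covering radius is at most $3/2$. One exists in every dimension (Rogers, 1950); Appendix C recalls the proof.

> **Procedure $\mathrm{Agg}(a_1,\dots,a_M;\rho,\delta)$**
> 1. Device $i$ finds a point $\lambda_i\in5M\rho\Lambda$ nearest to $a_i$. It sets $r_i=a_i-\lambda_i$ and $\hat r_i=0$.
> 2. While $\|r_i-\hat r_i\|>\delta\rho$, it uploads $C(r_i-\hat r_i)$ and adds this message to $\hat r_i$.
> 3. It signals completion and keeps $\hat a_i=\lambda_i+\hat r_i$.
> 4. The server takes $\hat a$ to be the shortest vector of the coset $\frac1M\sum_i\hat r_i+5\rho\Lambda$.

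**Lemma 2.6.** *Let $\|\frac1M\sum_ia_i\|\le\rho$ and $0<\delta\le1$. Almost surely, $\|\hat a_i-a_i\|\le\delta\rho$ for all $i$, and $\hat a=\frac1M\sum_i\hat a_i$. The expected number of rounds is $O(\alpha^{-1}\ln(2M/\delta))$. The expected number of messages from device $i$ is*

$$O\left(\frac1\alpha\ln\left(2+\frac{\min\{\|a_i\|/\rho,M\}}\delta\right)\right).$$

Thus the server learns the mean of the $\hat a_i$ exactly, although it may know none of them individually.

We insert this procedure into a single-call extragradient method. The updates of the shifts and errors are those of EControl (Gao et al., 2024) with unit feedback weight. The scale $\rho_k$ is computed from broadcast points alone.

> **Algorithm 2: Modular Extragradient DIANA**
>
> **Input:** $z^0$, $h^0=h_i^0=e_i^0=0$, $\gamma=1/(6L)$, and $\rho_0=LR$.
>
> For $k=0,\dots,K-1$:
> 1. The server broadcasts $y^k=z^k-\gamma h^k$.
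> 2. If $k\ge1$, everyone sets $\rho_k=L\|y^k-y^{k-1}\|+\rho_{k-1}/2$.
> 3. Device $i$ forms $\Delta_i^k=F_i(y^k)-h_i^k+e_i^k$.
> 4. $\mathrm{Agg}(\Delta_1^k,\dots,\Delta_M^k;\rho_k,1/8)$ gives $\hat\Delta_i^k$ to device $i$ and $\hat\Delta^k$ to the server.
> 5. Device $i$ sets $h_i^{k+1}=h_i^k+\hat\Delta_i^k$ and $e_i^{k+1}=\Delta_i^k-\hat\Delta_i^k$.
> 6. The server sets $h^{k+1}=h^k+\hat\Delta^k$ and $z^{k+1}=z^k-\gamma h^{k+1}$.
>
> **Output:** $z^K$.

**Theorem 2.7.** *Let Assumptions 2.2 and 2.3 hold, with arbitrary local operators. For any contractive compressors, possibly dependent across devices, Algorithm 2 satisfies*

$$\|z^K-z^*\|^2\le2\left(1-\frac1{6\kappa}\right)^KR^2\qquad\text{almost surely.}$$

**Corollary 2.8.** *Algorithm 2 finds an $\varepsilon$-solution in $O\big(\frac\kappa\alpha\ln(2M)\ln\frac1\varepsilon\big)$ expected rounds. Without knowing $\hat L$, it uses an expected number of messages, averaged over devices, of*

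$$O\left(\frac{\ln(2M)}\alpha+\frac\kappa\alpha\ln\left(1+\min\left\{\frac{\hat L}L,M\right\}\right)\ln\frac1\varepsilon\right).$$

**Remark 2.9.** Finding nearest points in $\Lambda$ may be computationally expensive. One can instead use $\mathbb Z^d$, for which the reduction is coordinatewise and takes linear time. Its covering radius is $\sqrt d/2$, so the same proof gives $O\big(\frac\kappa\alpha\ln(2Md)\ln\frac1\varepsilon\big)$ rounds.

### 2.3 Optimal communication complexity

Together, the two algorithms give our main upper bound.

**Theorem 2.10.** *Let Assumptions 2.2 and 2.3 hold, and let $L\le\hat L\le\infty$. With independent unbiased compressors and no uncompressed vector uploads, an $\varepsilon$-solution can be found in*

$$O\left(\kappa\ln\frac1\varepsilon+\omega\Psi\right)$$

*expected rounds, including initialization. The same bound holds with $\omega=1/\alpha$ for independent contractive compressors, including deterministic ones. In that case each device shares a random seed with the server and adds one scalar to each message.*

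A real number can encode arbitrarily much information, so we state optimality in bits.

**Definition 2.11.** A *protocol* has a public random seed. Using the seed and the bits received so far, the server repeatedly chooses one of three actions:

1. Broadcast a *query* point, at which every device evaluates its operator.
2. Ask a device for a bit. The bit may be any measurable function of the seed, all earlier bits and that device's operator values.
3. Stop and return a point.

A problem is *admissible* if it satisfies the assumptions with the given $\mu,L,\hat L,R$. The *cost* of a protocol is the expected number of uploaded bits divided by $M$, in the worst case over admissible problems.

**Theorem 2.12.** *Let $M\ge1$, $\kappa\ge800$, $\varepsilon\le2^{-12}$ and $L\le\hat L\le\infty$. Consider protocols that return an $\varepsilon$-solution of every admissible problem.*

*(a) For all sufficiently large $d$, there is such a protocol with $O(\kappa\ln\frac1\varepsilon)$ queries and cost $O(d\Psi)$.*

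*(b) For every $N$ and all sufficiently large $d$, any such protocol with at most $N$ queries and finite cost $B$ satisfies*

$$N=\Omega\left(\kappa\ln\frac1\varepsilon\right),\qquad B=\Omega(d\Psi).$$

*This holds even for affine operators. All implied constants are absolute. The threshold for $d$ may depend on $N$ and the problem parameters.*

**Remark 2.13.** Queries and bits are thus minimized simultaneously. Without Assumption 2.1, the optimal cost is $\Theta(d\kappa\ln(2M)\ln\frac1\varepsilon)$. Part (b) also shows that the bound of Theorem 2.10 cannot be improved by methods using one query and $O(d/\omega)$ bits per device in each round. The lower bound does not cover small dimensions or evaluations at privately chosen points.

## A Notation and general inequalities

**Notation.** Omitting a device index denotes the average over devices. We write $H$, $h(\cdot)$ and $I(\cdot\,;\cdot)$ for entropy, differential entropy and mutual information, all in nats.

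**General inequalities.** If $x^+=x-\gamma g$, then for every $y$,

$$\|x^+-z^*\|^2=\|x-z^*\|^2-2\gamma\langle g,y-z^*\rangle+\|x^+-y\|^2-\|x-y\|^2.\tag{3}$$

Assumption 2.3 and $F(z^*)=0$ give

$$-2\langle F(y),y-z^*\rangle\le-2\mu\|y-z^*\|^2\le-\mu\|x-z^*\|^2+2\mu\|x-y\|^2.\tag{4}$$

The lower bound uses four classical facts.

- **(F1)** If a law $\nu$ has mean $a$, then $\mathrm{KL}(\nu\,\|\,\mathcal N(0,tI))\ge\|a\|^2/(2t)$.
- **(F2)** Independent vectors with bounded densities and finite second moments satisfy $h(M^{-1/2}\sum_iX_i)\ge\frac1M\sum_ih(X_i)$. This is a form of the entropy power inequality (Stam, 1959).
- **(F3)** If every ball of radius $r$ has probability at most $p_0$ under the law of $S$, then $I(S;\hat S)\ge\mathbb P(\|\hat S-S\|\le r)\ln(1/p_0)-\ln2$. This is Fano's inequality.
- **(F4)** Let $A$ be a skew-symmetric $d\times d$ matrix with independent $\mathcal N(0,1/d)$ entries above the diagonal. Then $\mathbb P(\|A\|\le3)\to1$. The spectral distribution of $\sqrt{-1}\,A$ converges in probability to the density $\frac1{2\pi}\sqrt{4-x^2}$ on $[-2,2]$ (Bai & Silverstein, 2010).

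## B Proof of Theorem 2.4

Condition on the state at the start of iteration $k$. We drop the index $k$ and mark the next iterate by $+$. Put

$$\sigma^2=\frac{\omega-1}M,\qquad D=\|z-w\|^2,\qquad a=\mathbb E\|y-u\|^2,\qquad\mathcal H=\frac1M\sum_i\|F_i(w)-h_i\|^2.$$

Note that $\|u-w\|^2\le D$ and $\|w^+-w\|^2=p^2D$.

**The main step.** Independence of the compressors and Assumption 2.1 give

$$\mathbb E\|g-F(u)\|^2\le2\sigma^2(\hat L^2D+\mathcal H),\qquad\mathbb E\|\tilde g-F(y)\|^2\le3\sigma^2(\hat L^2a+\hat L^2D+\mathcal H).\tag{5}$$

Given the first round of messages, $\tilde g$ has mean $F(y)$. Hence

$$\begin{aligned}\mathbb E\|\tilde g-g\|^2&=\mathbb E\|\tilde g-F(y)\|^2+\mathbb E\|F(y)-g\|^2\\&\le(2L^2+3\sigma^2\hat L^2)a+7\sigma^2(\hat L^2D+\mathcal H).\end{aligned}$$

Apply (3) and (4) to the step $z^+=u-\gamma\tilde g$, using $z^+-y=-\gamma(\tilde g-g)$. The coefficient of $a$ is

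$$2\gamma\mu+2\gamma^2L^2+3\gamma^2\sigma^2\hat L^2-1\le\tfrac12+\tfrac18+\tfrac3{289}-1<0.$$

Therefore

$$\mathbb E\|z^+-z^*\|^2\le(1-\gamma\mu)\|u-z^*\|^2+7\gamma^2\sigma^2(\hat L^2D+\mathcal H).\tag{6}$$

**The shifts.** The vector $h_i^+$ has mean $(1-2p)h_i+2pF_i(u)$ and variance at most $2p(1-2p)\|F_i(u)-h_i\|^2$. Thus

$$\mathbb E\|h_i^+-F_i(w)\|^2\le(1-2p)\|h_i-F_i(w)\|^2+2p\|F_i(u)-F_i(w)\|^2.\tag{7}$$

Young's inequality with parameter $p\le1/2$ yields

$$\begin{aligned}\mathbb E\mathcal H^+&\le(1+p)\big[(1-2p)\mathcal H+2p\hat L^2D\big]+(1+p^{-1})p^2\hat L^2D\\&\le(1-p)\mathcal H+\tfrac92p\hat L^2D.\end{aligned}\tag{8}$$

**The anchor.** Let $Z=\|z-z^*\|^2+\|w-z^*\|^2$. Then

$$\|u-z^*\|^2+\|w^+-z^*\|^2=Z-2p(1-p)D\le Z-pD,\qquad Z\le4\|u-z^*\|^2+2D.$$

We have $V=Z+c\mathcal H$ with $c=14\gamma^2\sigma^2/p$. Combining the last display with (6) and (8),

$$\mathbb EV^+\le\left(1-\frac{\gamma\mu}4\right)Z+\left(1-\frac p2\right)c\mathcal H+\left(\frac{\gamma\mu}2+70\gamma^2\sigma^2\hat L^2-p\right)D.$$

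The stepsize satisfies $\gamma\mu\le p$ and $70\gamma^2\sigma^2\hat L^2\le70/(289\omega)\le p/2$. Hence $\mathbb EV^+\le(1-\gamma\mu/4)V$. ∎

## C Proof of Theorem 2.7

**The lattice.** Rogers' construction starts from $\Lambda=\mathbb Z^d$. Suppose the current covering radius is $\varrho>3/2$. A point at distance $\varrho$ from $\Lambda$ lies within $\varrho/3$ of some $u\in\Lambda/3$, so $\operatorname{dist}(u,\Lambda)>1$.

Then $\Lambda+\{0,u,-u\}$ is a lattice with minimum distance at least $1$ and one third of the covolume. The covolume cannot fall below the volume of a ball of radius $1/2$, so the process stops.

**Proof of Lemma 2.6.** Since $0$ is a lattice point, $\|r_i\|\le\min\{\|a_i\|,7.5M\rho\}$. By contractivity and Markov's inequality, device $i$ needs more than $t$ messages with probability at most $(1-\alpha)^t\|r_i\|^2/(\delta\rho)^2$.

For $J\ge1$ we have $\sum_{t\ge0}\min\{1,J(1-\alpha)^t\}\le(2+\ln J)/\alpha$. This proves the bound on messages. A union bound over devices, with $J=57M^3/\delta^2$, proves the bound on rounds.

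On termination, $\|\hat a_i-a_i\|=\|\hat r_i-r_i\|\le\delta\rho$. Since $\frac1M\sum_i\lambda_i\in5\rho\Lambda$, the vector $\frac1M\sum_i\hat a_i$ belongs to the server's coset. Its norm is at most $2\rho$, so every other vector of that coset has norm at least $3\rho$. ∎

**Proof of the theorem.** We first show by induction that $\|\Delta^k\|\le\rho_k$, so that Lemma 2.6 applies at every iteration. For $k=0$, we have $\|\Delta^0\|=\|F(z^0)\|\le LR$.

Let $k\ge1$ and suppose the claim holds for earlier iterations. Then the server's $h^k$ equals the mean of the $h_i^k$, and $\|e_i^{j+1}\|\le\rho_j/8$ for $j<k$. The updates give $h_i^{j+1}=F_i(y^j)+e_i^j-e_i^{j+1}$, and therefore

$$\Delta_i^k=F_i(y^k)-F_i(y^{k-1})+2e_i^k-e_i^{k-1}.\tag{9}$$

We have $e_i^0=0$, and $\rho_{k-2}\le2\rho_{k-1}$ for $k\ge2$. Hence $\|2e_i^k-e_i^{k-1}\|\le\rho_{k-1}/2$. Averaging (9) and using Assumption 2.2 gives $\|\Delta^k\|\le\rho_k$.

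Now define $x^k=z^k-\gamma e^k$ and $a_k=\|x^k-y^k\|$. Direct substitution gives

$$x^{k+1}=x^k-\gamma F(y^k),\qquad x^{k+1}-y^k=-\gamma\Delta^k.$$

By (3), (4) and $\gamma\mu\le1/6$,

$$\|x^{k+1}-z^*\|^2\le(1-\gamma\mu)\|x^k-z^*\|^2-\tfrac23a_k^2+\gamma^2\rho_k^2.\tag{10}$$

For $k\ge1$, we have $\|y^k-y^{k-1}\|\le a_k+\gamma\rho_{k-1}$. Thus $\gamma\rho_k\le\frac13\cdot\frac{a_k}2+\frac23\gamma\rho_{k-1}$, and convexity gives

$$\gamma^2\rho_k^2\le\tfrac1{12}a_k^2+\tfrac23\gamma^2\rho_{k-1}^2.$$

Set $W^k=\|x^k-z^*\|^2+4\gamma^2\rho_{k-1}^2$. For $k\ge1$,

$$W^{k+1}\le(1-\gamma\mu)\|x^k-z^*\|^2-\tfrac14a_k^2+\tfrac56\cdot4\gamma^2\rho_{k-1}^2\le(1-\gamma\mu)W^k.$$

For $k=0$, inequality (10) gives $W^1\le(1-\gamma\mu)R^2+\frac5{36}R^2\le\frac76(1-\gamma\mu)R^2$. Finally, by Cauchy–Schwarz,

$$\|z^K-z^*\|^2\le\left(\|x^K-z^*\|+\tfrac18\gamma\rho_{K-1}\right)^2\le\tfrac{257}{256}W^K\le2(1-\gamma\mu)^KR^2.\qquad∎$$

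**Proof of Corollary 2.8.** Take $K=\lceil6\kappa\ln(2/\varepsilon)\rceil$. By Lemma 2.6, each iteration takes $O(\alpha^{-1}\ln(2M))$ expected rounds. This proves both claims when $\hat L=\infty$.

Under Assumption 2.1, equation (9) gives $\|\Delta_i^k\|\le(1+L_i/L)\rho_k$ for $k\ge1$. In such an iteration, device $i$ sends $O(\alpha^{-1}\ln(2+\min\{L_i/L,M\}))$ messages in expectation. This expression is concave and nondecreasing in $L_i$. Jensen's inequality and $\frac1M\sum_iL_i\le\hat L$ finish the proof. ∎

## D Proof of Theorem 2.10

**The case $s\ge\sqrt M$.** Apply Corollary 2.8 with $C=Q/\omega$, and note that $\ln(2M)\le3\Phi$.

**Initialization for $s<\sqrt M$.** Run $\mathrm{Agg}(F_1(z^0),\dots,F_M(z^0);LR,1)$ with $C=Q/\omega$. This takes $O(\omega\ln(2M))$ expected rounds. Use its outputs as $h_i^0$ and $h^0$ in Algorithm 1, whose server needs only the mean of the shifts. For every allowed stepsize,

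$$V^0\le2R^2+\frac{28L^2R^2}{289\hat L^2}\le3R^2.$$

**The case $s\le1$.** Theorem 2.4 gives an $\varepsilon$-solution in $O((\omega+\kappa+\omega\kappa s)\ln\frac1\varepsilon)$ further rounds. Since $s\le\Phi/\ln2$, this is the required bound.

**The case $1<s<\sqrt M$.** We use repeated compression. Let $r=\lceil2\omega\ln(1+s)\rceil$ and $\theta=(1-1/\omega)^r\le(1+s)^{-2}$. Starting from $x_0=x$, set $x_{j+1}=x_j-Q(x_j)/\omega$. Then $\mathbb Ex_r=\theta x$ and $\mathbb E\|x_r\|^2\le\theta\|x\|^2$.

The server can compute $Q'(x)=(x-x_r)/(1-\theta)$ from the $r$ messages. Since $\mathbb E\|x-x_r\|^2\le(1-\theta)\|x\|^2$, this map is unbiased with parameter $\omega'=1/(1-\theta)\le4/3$. Moreover,

$$\sqrt{\omega'(\omega'-1)}=\frac{\sqrt\theta}{1-\theta}\le\frac4{3(1+s)}.$$

Theorem 2.4 applied to $Q'$ therefore allows $\gamma=1/(23L)$. It requires $O(\kappa\ln\frac1\varepsilon)$ iterations, each consisting of $2r=O(\omega\Phi)$ rounds.

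**Contractive compressors.** Let $u$ be uniform on the unit sphere, and put $a=\mathbb E\langle C(u),u\rangle$. This constant depends only on the compressor. Contractivity gives

$$\mathbb E\|C(u)\|^2\le2a-\alpha\le a^2/\alpha,$$

and in particular $a>0$. For each message, draw an independent Haar orthogonal matrix $W$ from the shared seed. Define $Q(0)=0$ and

$$Q(x)=\frac{\|x\|}a\,W^\top C\left(\frac{Wx}{\|x\|}\right).$$

The mean of $Q(x)$ is invariant under all orthogonal maps fixing $x$, so it is a multiple of $x$. By the choice of $a$, it equals $x$. Also $\mathbb E\|Q(x)\|^2\le\|x\|^2/\alpha$. Thus the output of $C$ and the scalar $\|x\|$ implement an unbiased compressor with $\omega=1/\alpha$. ∎

## E Proof of Theorem 2.12

### E.1 The upper bound

In Agg, replace the loop by the index of a point $\hat r_i$ in a $\delta\rho$-net of the ball of radius $7.5M\rho$. A net of size at most $(1+15M/\delta)^d$ exists, so each call costs $O(d\ln(2M))$ bits per device. For $s\ge\sqrt M$, Theorem 2.7 now proves (a) in every dimension.

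For $s<\sqrt M$, initialize as in Appendix D and run Algorithm 1 with the following quantizer. Fix $t_0>0$, and put $\nu=\min\{1,\max\{s,1/\kappa\}\}$.

1. Given $x$, find the least integer $j\ge0$ with $t=2^jt_0\ge\|x\|$.
2. Round each coordinate without bias to an adjacent multiple of $t/((1+s)\sqrt d)$.
3. Send the result with probability $\nu$, using an independent public coin. Let $Q(x)$ be the result divided by $\nu$ if it is sent, and $0$ otherwise.

The rounding variance is at most $t^2/(4(1+s)^2)$, and $t^2\le4\|x\|^2+t_0^2$. Therefore

$$\mathbb EQ(x)=x,\qquad\mathbb E\|Q(x)\|^2\le\omega\|x\|^2+\frac{t_0^2}\nu,\qquad\omega=\frac{1+(1+s)^{-2}}\nu.$$

Here $\omega\le2\kappa$ and $s\sqrt{\omega(\omega-1)}\le2$, so $\gamma=1/(34L)$ is allowed. The extra term adds at most $t_0^2/\nu$ to each right-hand side in (5) and (7). Appendix B then gives

$$\mathbb EV^{k+1}\le(1-\gamma\mu/4)\,\mathbb EV^k+(3\gamma^2+2c)\,t_0^2/\nu.$$

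Choose $t_0$, independently of $d$, so that the last term accumulates to at most $\varepsilon R^2/2$. Then $K=O(\kappa\ln\frac1\varepsilon)$ iterations suffice.

A message consists of $j$ in unary and an integer vector of $\ell_1$-norm at most $(2+s)d$. There are at most $(2e(3+s))^d$ such vectors. Their expected total cost is

$$O(K\nu d\ln(2+s))=O\left(d(1+\kappa\Phi)\ln\frac1\varepsilon\right).$$

It remains to count the exponents. Since $\mathbb EV^k\le4R^2$ and $c>0$, both $\mathbb ED$ and $\mathbb E\mathcal H$ are bounded independently of $d$. By (5), so is $\mathbb E\|y-u\|^2$, and hence so are the second moments of all quantizer inputs. As $j\le1+\|x\|/t_0$, the expected cost of the exponents is bounded independently of $d$. This proves (a). ∎

### E.2 The cost of learning a sum

The next lemma produces the logarithmic factor. Its proof shows that information about a sum must be paid for at each of about $\log_2n$ scales.

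For real $n\in[1,M]$, put $\Sigma=nI-(n-1)\mathbf 1\mathbf 1^\top/M$ and $\ell(n)=1+\lfloor\log_2n\rfloor$. Let $X_1,\dots,X_M\in\mathbb R^m$ be jointly Gaussian and centered, with $\operatorname{Cov}(X_i,X_j)=\Sigma_{ij}I_m$. Then $S=M^{-1/2}\sum_iX_i$ is standard Gaussian. Write $X_{-i}=(X_j)_{j\ne i}$.

**Lemma E.1.** *Let $\Pi$ be a countably valued function of $X$ with finite entropy. Suppose every level set $\{\Pi=\pi\}$ is a product $\mathcal R_1(\pi)\times\dots\times\mathcal R_M(\pi)$. Then*

$$\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|^2\le\frac{16}{\ell(n)}\cdot\frac1M\sum_{i=1}^MH(\Pi\mid X_{-i}).$$

*Proof.* **Splitting off independent noise.** We have $\Sigma^{-1}=\frac1nI+(1-\frac1n)\mathbf 1\mathbf 1^\top/M$. Let $0<t\le n/2$, and let $J$ be a set of at most $M/(2t)$ devices, with coordinate projector $P_J$. Then

$$\|P_J\Sigma^{-1}P_J\|\le\frac1n+\frac{|J|}M\le\frac1t,$$

so $\Sigma-tP_J\succeq0$. We can therefore write $X=Y+G$, where $Y$ and $G$ are independent and Gaussian. The vectors $G_i$, $i\in J$, are independent $\mathcal N(0,tI_m)$, and $G_i=0$ for $i\notin J$.

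Given $Y$, the event $\Pi=\pi$ is a product condition on the $G_i$. Hence the $G_i$ remain independent given $(Y,\Pi)$. For $i\in J$, the conditional law of $G_i$ is $\mathcal N(0,tI_m)$ restricted to $\mathcal R_i(\Pi)-Y_i$.

Put $\xi_i=\mathbb E[G_i\mid Y,\Pi]$ and $q_i(t)=\mathbb E\|\xi_i\|^2$. The vector $\xi_i$ is a fixed function of $(\Pi,X_i-G_i)$, and the joint law of $(X,G_i)$ is the same for every $J\ni i$. So $q_i(t)$ does not depend on $J$.

**Every scale controls the sum.** For distinct $i,j\in J$, conditional independence gives $\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle G_i,G_j\rangle=0$. Gaussian regression gives $\mathbb E[G_i\mid X]=t(\Sigma^{-1}X)_i$.

Let $Z_J=\sum_{i\in J}(\Sigma^{-1}X)_i$. Then $t\,\mathbb E[Z_J\mid\Pi]=\mathbb E[\sum_{i\in J}\xi_i\mid\Pi]$, and Jensen's inequality yields

$$t^2\,\mathbb E\big\|\mathbb E[Z_J\mid\Pi]\big\|^2\le\sum_{i\in J}q_i(t).$$

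Take $t=2^{j-1}$ with $0\le j<\ell(n)$. Partition the devices into at most $4t$ sets of size at most $M/(2t)$. Since $\Sigma^{-1}\mathbf 1=\mathbf 1$, the corresponding $Z_J$ sum to $\sqrt MS$. By Cauchy–Schwarz,

$$\mathbb E\big\|\mathbb E[S\mid\Pi]\big\|^2\le\frac4M\sum_i\frac{q_i(t)}t.\tag{11}$$

**The costs of the scales add.** Take $J=\{i\}$, and put $H_i(t)=H(\Pi\mid Y)$. This quantity lies in $[0,H(\Pi\mid X_{-i})]$. Split $G_i=G'+G''$ into independent $\mathcal N(0,\frac t2I_m)$ vectors, and let $Y'=(X_{-i},X_i-G'')$.

The variable $\Pi$ is a function of $(Y',G'')$, and $G''$ is independent of $(Y',G')$. Therefore

$$H(\Pi\mid Y,G')=H(\Pi\mid Y',G')=H(\Pi\mid Y')=H_i(t/2).$$

By symmetry, $\mathbb E[G'\mid Y,\Pi]=\xi_i/2$. Since $G'$ is independent of $Y$, fact (F1) gives

$$H_i(t)-H_i(t/2)=I(G';\Pi\mid Y)\ge\frac{q_i(t)}{4t}.$$

Summing over the $\ell(n)$ dyadic values of $t$ gives $\sum_tq_i(t)/t\le4H(\Pi\mid X_{-i})$. Summing (11) over the same values proves the lemma. ∎

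### E.3 What a successful protocol must learn

From now on, $o(\cdot)$ refers to $d\to\infty$ with all other parameters fixed, uniformly over protocols.

Take $m=d(d-1)/2$. Let $\operatorname{sk}(x)$ be the skew-symmetric matrix with entries $x/\sqrt d$ above the diagonal. Fix $0<\eta\le1/200$ and a unit vector $v_1$. Set $z^0=0$, $b=R\sqrt{\eta/2}\,v_1$ and

$$A_i=\sqrt M\operatorname{sk}(X_i),\qquad F_i(z)=\mu z+\frac\mu\eta(A_iz-b).\tag{12}$$

The mean matrix is $A=\operatorname{sk}(S)$. The operator $F$ is $\mu$-strongly monotone, and $(\eta I+A)z^*=b$. By (F4) and $\Sigma_{ii}\le n$, with probability $1-o(1)$,

$$\operatorname{Lip}(F)\le\frac{4\mu}\eta,\qquad\max_i\operatorname{Lip}(F_i)\le\frac{4\mu}\eta\sqrt{Mn}.\tag{13}$$

Consider a deterministic protocol that always stops and makes $N$ queries, adding dummy queries if needed. Put $T=N+2$. Apply Gram–Schmidt to $v_1$, the queries and the output $\hat z$. Whenever a point already lies in the current span, choose a new direction by a fixed rule. This gives a matrix $U=[v_1,\dots,v_T]$ with orthonormal columns, determined by the transmitted bits.

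**Lemma E.2.** *With probability $1-o(1)$, we have $\|z^*\|\le R$, and the inequality $\|\hat z-z^*\|^2\le8\varepsilon R^2$ implies*

$$\min\left\{N,\ 8\|U^\top AU\|_F^2\right\}\ge\frac{\ln(1/\varepsilon)}{800\eta}.$$

*The same holds if every $A_i$ in (12) is replaced by $A$.*

*Proof.* Let $P_t$ project onto $\operatorname{span}(v_1,\dots,v_t)$, and let $P_t^\perp=I-P_t$. Let $A^{(t)}$ be $P_t^\perp AP_t^\perp$ restricted to the range of $P_t^\perp$. Put $g_t=P_t^\perp Av_t$.

**Two likely events.** Let $\mathcal F_t$ be generated by $A_iv_r$ for $i\le M$ and $r\le t$. Then $v_{t+1}$ is $\mathcal F_t$-measurable.

The joint law of the $A_i$ is invariant under simultaneous orthogonal conjugation. Their first columns are independent of the blocks obtained by deleting the first row and column. By induction, given $\mathcal F_t$, their restrictions to the range of $P_t^\perp$ have the joint law of the original $(d-t)\times(d-t)$ corners.

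In particular, $g_t\sim\mathcal N(0,P_t^\perp/d)$ given $\mathcal F_{t-1}$. The Gram matrix of $g_1,\dots,g_T$ therefore tends to the identity in probability. With probability $1-o(1)$,

$$\Big\|\sum_tc_tg_t\Big\|^2\ge\frac14\sum_tc_t^2\qquad\text{for all }c\in\mathbb R^T.\tag{14}$$

Next, let $E_0=\operatorname{span}(b)$, and let $E_t$ be the range of $P_t^\perp AP_t$ for $t\ge1$. This subspace is $\mathcal F_t$-measurable and has dimension at most $T$.

Given $\mathcal F_t$, the matrix $(\eta^2I-(A^{(t)})^2)^{-1}$ is orthogonally invariant and has norm at most $\eta^{-2}$. By (F4), its normalized trace converges in probability to

$$\int_{-2}^2\frac{\sqrt{4-x^2}}{2\pi(\eta^2+x^2)}\,dx=\frac{\sqrt{4+\eta^2}-\eta}{2\eta}\in\left(\frac{0.99}\eta,\frac1\eta\right).$$

By concentration on the sphere and polarization, its quadratic form on unit vectors of $E_t$ converges uniformly to the same number. Hence, with probability $1-o(1)$,

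$$\frac{\|f\|^2}{2\eta}\le\|(\eta I+A^{(t)})^{-1}f\|^2\le\frac{2\|f\|^2}\eta\qquad\text{for all }0\le t\le T,\ f\in E_t.\tag{15}$$

We assume (14) and (15) for the rest of the proof.

**Progress in one step.** Put $\xi_t=\langle z^*,v_t\rangle$, $\tau_t=\|P_t^\perp z^*\|^2$ and $f_t=P_t^\perp AP_tz^*$. Taking $t=0$ in (15) gives $R^2/4\le\|z^*\|^2\le R^2$.

For $t\ge1$, projecting the equation for $z^*$ gives $(\eta I+A^{(t)})P_t^\perp z^*=-f_t$. So (15) implies $\|f_t\|^2\le2\eta\tau_t$. Since $f_1=\xi_1g_1$, we get $\xi_1^2\le8\eta\tau_1\le\tau_1$, and thus $\tau_1\ge R^2/8$.

For $1\le j<t\le T$, let $\zeta=\sum_{r=j+1}^t\xi_rg_r$. Then $P_t^\perp\zeta=f_t-P_t^\perp f_j$. Together with (14), this gives

$$\|\zeta\|^2\ge\frac{\tau_j-\tau_t}4,\qquad\|P_t^\perp\zeta\|^2\le8\eta\tau_j.\tag{16}$$

If $t=j+1$, then $\zeta=P_t^\perp\zeta$. Therefore $\tau_{j+1}\ge(1-32\eta)\tau_j>0$.

**Progress in a block.** Suppose $\tau_t\le(1-64\eta)\tau_j$. By (16), $\|P_t\zeta\|^2\ge(\tau_j-\tau_t)/8$. On the other hand, $P_tg_r=(P_t-P_r)Av_r$, so Cauchy–Schwarz gives

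$$\|P_t\zeta\|^2\le(\tau_j-\tau_t)\sum_{r=j+1}^t\|U^\top Av_r\|^2.$$

Thus columns $j+1,\dots,t$ contribute at least $1/8$ to $\|U^\top AU\|_F^2$.

Start from $j=1$. End a block at the first $t$ with $\tau_t\le(1-64\eta)\tau_j$, and repeat from $t$. If there are $k$ complete blocks, then $k\le N+1$ and $k\le8\|U^\top AU\|_F^2$.

Across each block, including a final incomplete one, $\tau$ is multiplied by at least $1-96\eta\ge e^{-200\eta}$. Since $\hat z$ lies in the range of $U$, the assumed accuracy implies

$$e^{-200\eta(k+1)}\frac{R^2}8\le\tau_T\le8\varepsilon R^2.$$

As $\varepsilon\le2^{-12}$, we obtain $k+1\ge\ln(1/\varepsilon)/(400\eta)\ge4$. Hence $k-1\ge\ln(1/\varepsilon)/(800\eta)$, which proves both bounds. ∎

### E.4 The lower bound

Consider a protocol as in (b). Stop it and return $0$ whenever it would exceed $8MB$ bits or $N$ queries. Call a run *successful* if $\|\hat z-z^*\|^2\le8\varepsilon R^2$. By two applications of Markov's inequality, the success probability is at least $3/4$ on every admissible problem.

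Each random problem below is admissible with probability $1-o(1)$. For each, we can therefore fix a seed with success probability at least $3/4-o(1)$. Let $\Pi$ be the resulting sequence of bits.

Each bit depends only on earlier bits and one device's input, so the level sets of $\Pi$ are products. Given the other inputs, the possible strings sent by device $i$ form a prefix-free set and determine $\Pi$. Consequently,

$$\frac1M\sum_iH(\Pi\mid X_{-i})\le8B,\qquad H(\Pi)\le8MB.\tag{17}$$

**Queries.** Use (12) with every $A_i$ replaced by $A$, and take $\eta=4/\kappa$. With probability $1-o(1)$ all operators are $L$-Lipschitz. Lemma E.2 gives $N\ge\kappa\ln(1/\varepsilon)/3200$.

**The term $d\ln(M/\varepsilon)$.** Take $m=d$, $\lambda=R/(2\sqrt d)$ and $z^0=0$. Let $F_i(z)=\mu(z-\lambda\sqrt MX_i)$. Then $z^*=\lambda S$, and the problem is admissible whenever $\|S\|\le2\sqrt d$. For $\hat S=\hat z/\lambda$, success means

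$$\|\hat S-S\|^2\le32\varepsilon d\le d/128.$$

First choose $n=M$. Put $u=\hat S/\|\hat S\|$, with $u=0$ if $\hat S=0$. We always have $\langle u,S\rangle\ge-\|S\|$. On success, $\langle u,S\rangle\ge\|S\|-2\|\hat S-S\|\ge\|S\|-0.18\sqrt d$. Since $\|S\|/\sqrt d\to1$ in mean, for large $d$,

$$\mathbb E\langle u,S\rangle\ge\left(\tfrac34\cdot0.82-\tfrac14-o(1)\right)\sqrt d\ge\frac{\sqrt d}3.$$

As $u$ is a function of $\Pi$, it follows that $\mathbb E\|\mathbb E[S\mid\Pi]\|^2\ge d/9$. Lemma E.1 and (17) give $B=\Omega(d\ln(2M))$.

Next choose $n=1$. The $X_i$ are independent standard Gaussians, and they remain independent given $\Pi$. By (F2),

$$I(S;\Pi)\le\frac1M\sum_iI(X_i;\Pi)\le\frac{H(\Pi)}M\le8B.$$

By a volume bound, a ball of squared radius $32\varepsilon d$ has standard Gaussian measure at most $(32e\varepsilon)^{d/2}\le\varepsilon^{d/6}$. Fact (F3) gives $8B\ge\frac d{12}\ln\frac1\varepsilon-\ln2$. The two choices of $n$ together prove $B=\Omega(d\ln(M/\varepsilon))$.

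**The term $d\kappa\Phi\ln(1/\varepsilon)$.** If $\kappa s<800$, then $\kappa\Phi<800$ and the previous bound suffices. Otherwise, use (12) with

$$\eta=\frac4{\kappa\min\{1,s\}}\le\frac1{200},\qquad n=\min\{M,\max\{1,s^2\}\}.$$

By (13) and Lemma E.2, this problem is admissible with probability $1-o(1)$. For $s\le1$ we have $\Phi\le s$, and for $s>1$ we have $\Phi=\ln(1+\sqrt n)\le\ell(n)$. In both cases,

$$\frac{\ell(n)}\eta\ge\frac{\kappa\Phi}4.\tag{18}$$

After the protocol ends, let every device also announce the $T^2$ integers $\lfloor d\,v_r^\top A_iv_t\rfloor$. Call the extended transcript $\Pi'$. Its level sets are still products. Each new integer has second moment $O(d^2M^2)$, and hence entropy $O(\ln(dM))$. Therefore

$$\frac1M\sum_iH(\Pi'\mid X_{-i})\le8B+o(d).$$

The transcript $\Pi'$ determines $U$ and confines every entry of $U^\top AU$ to an interval of length $1/d$. Thus

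$$\|U^\top AU\|_F\le\big\|U^\top\mathbb E[A\mid\Pi']U\big\|_F+\frac Td\le\sqrt{\frac2d}\,\big\|\mathbb E[S\mid\Pi']\big\|+\frac Td.$$

For large $d$, success and the event of Lemma E.2 hold together with probability at least $1/2$. Square the last display, take expectations and apply Lemma E.1:

$$\frac{\ln(1/\varepsilon)}{12800\,\eta}\le\mathbb E\|U^\top AU\|_F^2\le\frac{512B}{d\,\ell(n)}+o(1).$$

By (18), $B=\Omega(d\kappa\Phi\ln\frac1\varepsilon)$ for all sufficiently large $d$. Together with the bound $B=\Omega(d\ln(M/\varepsilon))$, this gives $B=\Omega(d\Psi)$. ∎
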